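# A short proof of the structure theorem for sequential transmission over broadcast channels with nested feedback

Claude

*Autonomous unpublished manuscript*

*Abstract*— Mahajan determined the structure of optimal real-time codes for a Markov source sent over a physically degraded memoryless broadcast channel with nested noiseless feedback, for finite alphabets and a finite horizon. The encoder needs only the current source symbol, a belief on the source, and a belief on that belief. We prove this theorem with one chain of three inequalities, each saying that a function on a finite set is at least its minimum. The proof uses no coordinators, belief recursions, or Markov decision theory. It also does not require the channel to be degraded.

## I. Problem formulation and main result

We consider the communication system of Mahajan [1], in which one encoder serves two decoders at times $t=1,\dots,T$. All alphabets, including the reconstruction alphabets, are finite. We write $Y_{t:k}=(Y_t,\dots,Y_k)$ and $Y^k=Y_{1:k}$. The set of Borel probability measures on a space $\mathcal A$ is $\Delta(\mathcal A)$.

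The source $S_t=(U_t,V_t)$ is a Markov chain on $\mathcal S=\mathcal U\times\mathcal V$ with initial law $P_{U_1V_1}$ and transition matrix $P_{UV}$. To treat $t=1$ like the other times, let $S_0$ be a fixed element of $\mathcal S$, and let $P_t$ be the transition matrix from $S_{t-1}$ to $S_t$. Thus every row of $P_1$ is $P_{U_1V_1}$, and $P_t=P_{UV}$ for $t\ge2$.

The channel maps its input $X_t\in\mathcal X$ to
$$(Y_t,Z_t)=q(X_t,N_t),$$
where the noises $N_t$ are i.i.d. and independent of the source. Its transition law is $Q_{YZ|X}$, with marginal $Q_{Y|X}$. Every discrete memoryless broadcast channel has this form, including the physically degraded channel of [1].

Feedback is noiseless, has unit delay, and is *nested*: both outputs return to the encoder, and the output $Z_t$ seen by the outer decoder also reaches the inner decoder. A *strategy* therefore consists of rules
$$X_t=c_t(S^t,X^{t-1},Y^{t-1},Z^{t-1}),\qquad \hat U_t=g_{1,t}(Y^t,Z^{t-1}),\qquad \hat V_t=g_{2,t}(Z^t). \tag{1}$$
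Given real-valued distortion functions $\rho_{1,k}$ and $\rho_{2,k}$, the distortion from time $t$ onward is
$$L_t=\sum_{k=t}^T\big[\rho_{1,k}(U_k,\hat U_k)+\rho_{2,k}(V_k,\hat V_k)\big].$$

*Problem 1:* Minimize $J=\mathbb E\,L_1$ over all strategies of the form (1).

For $t\ge0$, define the beliefs
$$\Xi_t=\Pr(S_t\in\cdot\mid Y^t,Z^t)\in\Delta(\mathcal S),\qquad \Pi_t=\Pr(\Xi_t\in\cdot\mid Z^t)\in\Delta(\Delta(\mathcal S)), \tag{2}$$
with fixed default values on histories of probability zero. They are functions of $(Y^t,Z^t)$ and of $Z^t$, respectively. These functions depend on the strategy only through $c_1,\dots,c_t$.

*Theorem 1 (Mahajan [1], for degraded channels):* Problem 1 has an optimal strategy of the form
$$X_t=c_t(U_t,V_t,\Xi_{t-1},\Pi_{t-1}),$$
$$\hat U_t=g_{1,t}\big(\Pr(U_t\in\cdot\mid Y^t,Z^{t-1})\big),\qquad \hat V_t=g_{2,t}\big(\Pr(V_t\in\cdot\mid Z^t)\big).$$

Section II ends with a detailed version, corresponding to [1, Theorem 2]. In [1], the second belief is defined as the conditional law of the pair $(S_t,\Xi_t)$ given $Z^t$.¹ That law and $\Pi_t$ determine each other, since conditioning first on $(Y^t,Z^t)$ gives
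$$\Pr(S_t=s,\ \Xi_t=\xi\mid Z^t)=\xi(s)\,\Pi_t(\{\xi\}). \tag{3}$$

Structure theorems for a single receiver are due to Witsenhausen [2] and to Walrand and Varaiya [3]. The proof in [1] passes through three Markov decision problems. It requires two coordinators, an equivalence argument for each, two belief recursions, and three verifications of a controlled Markov property. The coordinator method is developed in general in [4]. Later treatments of nested information [5], [6], [7] likewise reduce the problem to a dynamic program for a single planner.

The ingredients of our proof have precedents:

- Each of our inequalities is an instance of Blackwell's observation that irrelevant information can be discarded [8].
- Witsenhausen [2] improves one encoding rule at a time and lumps the future into one stage, working backward with the receiver fixed; see also [9].
- Our continuations are the policy trees of multi-agent planning [10], [11]. Representing an optimal cost by finitely many linear functions of a belief goes back to Smallwood and Sondik [12].
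- Closest to our argument are Xie, Dibangoye and Buffet [6] and Peralez, Delage, Buffet and Dibangoye [7]. They alternate optimization and averaging along an information hierarchy, within a planner's dynamic program.

Our contribution is to apply this alternation to the entire future strategies of the three nodes, and then to sweep forward in time. This makes the dynamic program and its supporting lemmas unnecessary. None of the cited results is assumed below.

---
¹ The display in [1, Theorem 1] has $Y^t$ in its innermost conditional probability. We read this as $Y^{t-1}$, in agreement with equations (16), (25) and (40) of that paper.

## II. Structural results

The proof has four steps.

1. View the rules from time $t$ onward as a single choice, made by each node, of a continuation.
2. Optimize these three choices. This puts the encoding rule at time $t$ in the required form and leaves earlier rules untouched.
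3. Identify the best decoders for a given encoder.
4. Apply step 2 for $t=1,\dots,T$, and then apply step 3.

### A. Describing the future by continuations

Fix a time $t$.

*Definition 1:* A *continuation* for a node is a list of rules for the times $k=t,\dots,T$ that use no data indexed before $t$. Thus continuations $f$, $a$, $b$ for the encoder, the inner decoder and the outer decoder act by
$$X_k=f_k(S_{t:k},X_{t:k-1},Y_{t:k-1},Z_{t:k-1}),\qquad \hat U_k=a_k(Y_{t:k},Z_{t:k-1}),\qquad \hat V_k=b_k(Z_{t:k}).$$
Let $D_0(s,f,a,b)$ be the expectation of $L_t$ when the source is started from $S_t=s$ and the nodes use $f,a,b$.

Each node has finitely many continuations. The encoder's first rule $f_t$ is simply a map $\mathcal S\to\mathcal X$.

Call a triple $(F,A,B)$ of random continuations a *selection* if

- $F$ is a function of $(S^t,X^{t-1},Y^{t-1},Z^{t-1})$,
- $A$ is a function of $(Y^{t-1},Z^{t-1})$,
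- $B$ is a function of $Z^{t-1}$.

Any rules (1) for times $t,\dots,T$ come from a selection: substitute into them the data indexed before $t$. Conversely, running any selection gives rules of the form (1), because from time $t$ onward each node knows the data that determine its own continuation.

We need two identities. For any rules before time $t$ and any selection,
$$\mathbb E\,L_t=\mathbb E\,D_0(S_t,F,A,B), \tag{4}$$
$$\Pr(S_t=s\mid Y^{t-1},Z^{t-1})=(\Xi_{t-1}P_t)(s). \tag{5}$$
For (4), condition on $(S^t,N^{t-1})$. This fixes $(F,A,B)$, while the source continues as a Markov chain from $S_t$, and $N_{t:T}$ keeps its law and remains independent of the source. For (5), note that $(Y^{t-1},Z^{t-1})$ is a function of $(S^{t-1},N^{t-1})$, given which $S_t$ has law $P_t(\cdot\mid S_{t-1})$.

### B. Optimizing the three continuations

We minimize over one node at a time, starting with the best informed.

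*Definition 2:* For $s\in\mathcal S$, $\xi\in\Delta(\mathcal S)$ and $\pi\in\Delta(\Delta(\mathcal S))$, let
$$
\begin{aligned}
D_1(s,a,b)&=\min_f\ D_0(s,f,a,b), &&\text{attained at } f^*(s,a,b),\\
D_2(\xi,b)&=\min_a\ \sum_{s}(\xi P_t)(s)\,D_1(s,a,b), &&\text{attained at } a^*(\xi,b),\\
D_3(\pi)&=\min_b\ \int D_2(\xi,b)\,\pi(d\xi), &&\text{attained at } b^*(\pi).
\end{aligned}
$$
Ties are broken by fixed orderings of the three finite sets. The integral exists because $D_2(\cdot,b)$ is a minimum of finitely many linear functions. Define
$$c_t^*(s,\xi,\pi)=f_t(s),\qquad\text{where } b=b^*(\pi),\quad a=a^*(\xi,b),\quad f=f^*(s,a,b).$$

These functions depend on $t$ and on the data of Problem 1, but not on any strategy.

*Proposition 1:* In any strategy, the rules for times $t,\dots,T$ can be replaced, without increasing $J$, so that
$$X_t=c_t^*(S_t,\Xi_{t-1},\Pi_{t-1}). \tag{6}$$

*Proof.* Keep the rules before time $t$. This fixes $\Xi_{t-1}$, $\Pi_{t-1}$ and the distortion incurred before $t$. Every selection satisfies
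$$
\mathbb E\,D_0(S_t,F,A,B)\ \ge\ \mathbb E\,D_1(S_t,A,B)\ \ge\ \mathbb E\,D_2(\Xi_{t-1},B)\ \ge\ \mathbb E\,D_3(\Pi_{t-1}), \tag{7}
$$
for the following reasons.

1. The first inequality holds pointwise. It is an equality if $F=f^*(S_t,A,B)$.
2. Given $(Y^{t-1},Z^{t-1})$, both $A$ and $B$ are fixed, and $S_t$ has law $\Xi_{t-1}P_t$ by (5). This gives the second inequality, with equality if $A=a^*(\Xi_{t-1},B)$.
3. Given $Z^{t-1}$, the continuation $B$ is fixed, and $\Xi_{t-1}$ has law $\Pi_{t-1}$ by (2). This gives the third inequality, with equality if $B=b^*(\Pi_{t-1})$.

The last term of (7) does not depend on the selection. The triple
$$B=b^*(\Pi_{t-1}),\qquad A=a^*(\Xi_{t-1},B),\qquad F=f^*(S_t,A,B)$$
is a selection, since its entries are functions of $Z^{t-1}$, of $(Y^{t-1},Z^{t-1})$, and of $(S_t,Y^{t-1},Z^{t-1})$, respectively. It gives equality throughout (7), so by (4) it minimizes $\mathbb E\,L_t$. Its first channel input is $F_t(S_t)$, which is (6). □

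### C. The optimal decoders

*Definition 3:* Let $\Theta_{1,t}=\Pr(U_t\in\cdot\mid Y^t,Z^{t-1})$ and $\Theta_{2,t}=\Pr(V_t\in\cdot\mid Z^t)$. With ties broken in a fixed way, let
$$\tau_{1,t}(\theta)=\arg\min_{\hat u}\sum_u\theta(u)\rho_{1,t}(u,\hat u),\qquad \tau_{2,t}(\theta)=\arg\min_{\hat v}\sum_v\theta(v)\rho_{2,t}(v,\hat v).$$
For a map $\hat c:\mathcal S\times\Delta(\mathcal S)\to\mathcal X$, let
$$h_{1,t}(\xi,y,\hat c)(u)\ \propto\ \sum_v(\xi P_t)(u,v)\,Q_{Y|X}\big(y\mid\hat c(u,v,\xi)\big),$$
normalized to sum to one over $u$, and chosen arbitrarily if the total mass is zero.² Finally, let
$$h_2(\pi)(v)=\int\sum_u\xi(u,v)\,\pi(d\xi).$$

*Proposition 2:* For any fixed encoding rules, the decoders $\hat U_t=\tau_{1,t}(\Theta_{1,t})$ and $\hat V_t=\tau_{2,t}(\Theta_{2,t})$ minimize $J$. If (6) holds and $\hat c_t=c_t^*(\cdot,\cdot,\Pi_{t-1})$, then almost surely
$$\Theta_{1,t}=h_{1,t}(\Xi_{t-1},Y_t,\hat c_t),\qquad \Theta_{2,t}=h_2(\Pi_t). \tag{8}$$

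*Proof.* Each estimate affects only its own term of $J$. The rule $\tau_{i,t}$ minimizes the conditional expectation of that term given the decoder's data. This proves the first claim.

The map $\hat c_t$ is determined by $Z^{t-1}$. By (5), (6) and the independence of $N_t$ from $(S^t,N^{t-1})$, the conditional law of $(S_t,Y_t,Z_t)$ given $(Y^{t-1},Z^{t-1})$ is $w(\cdot\mid\Xi_{t-1})$, where
$$w(s,y,z\mid\xi)=(\xi P_t)(s)\,Q_{YZ|X}\big(y,z\mid\hat c_t(s,\xi)\big). \tag{9}$$
Summing over $v$ and $z$ and conditioning on $Y_t$ gives the first identity in (8). Summing (3) over $u$ and $\xi$ gives the second. □

---
² The expression printed for $h_1$ in [1, Proposition 6] omits the source transition and is not normalized over $u$. The version here satisfies the identity required of it in [1, (33)].

### D. Combined structural results

*Theorem 2:* In the setting of Section I (finite alphabets, finite horizon, Markov source, memoryless channel, nested noiseless feedback), the following strategy is optimal for Problem 1:
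$$X_t=c_t^*(S_t,\Xi_{t-1},\Pi_{t-1})=\hat c_t(S_t,\Xi_{t-1}),$$
$$\hat U_t=\tau_{1,t}\big(h_{1,t}(\Xi_{t-1},Y_t,\hat c_t)\big),\qquad \hat V_t=\tau_{2,t}\big(h_2(\Pi_t)\big).$$
Here $\hat c_t=c_t^*(\cdot,\cdot,\Pi_{t-1})$, and the rules have the time-invariant domains
$$c_t^*:\mathcal S\times\Delta(\mathcal S)\times\Delta(\Delta(\mathcal S))\to\mathcal X,\qquad \tau_{1,t}:\Delta(\mathcal U)\to\hat{\mathcal U},\qquad \tau_{2,t}:\Delta(\mathcal V)\to\hat{\mathcal V}.$$

*Proof.* The strategy is well defined, because the beliefs used by the encoder at time $t$ depend only on the encoding rules before $t$.

Start from any strategy and apply Proposition 1 for $t=1,2,\dots,T$, in this order. Step $t$ establishes (6) at time $t$. Later steps alter only rules after time $t$, so they change neither $X_t$ nor the beliefs in (6). At the end, (6) holds at all times and $J$ has not increased. Now replace the decoders as in Proposition 2. The result is the stated strategy, which is therefore at least as good as the arbitrary one we started from. □

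By (8), this also proves Theorem 1. The next two remarks are not needed for either theorem. They recover the intermediate results of [1].

*Remark 1 (fixed decoders):* In the proof of Proposition 1, keep $A$ and $B$ and replace only $F$. The first inequality of (7) and the same sweep show that, for any fixed decoders, some optimal encoder uses only $(S_t,Y^{t-1},Z^{t-1})$. If instead only $B$ is kept, the first two inequalities apply. They show that, for any fixed outer decoder, the encoder may be restricted to $(S_t,\Xi_{t-1},Z^{t-1})$ and the inner decoder to $(Y_t,\Xi_{t-1},Z^{t-1})$. These are Propositions 1 and 3 of [1].

*Remark 2 (recursive implementation):* Let $\varphi(\xi,y,z)\in\Delta(\mathcal S)$ be the normalization of $w(\cdot,y,z\mid\xi)$ from (9). Both $w$ and $\varphi$ are determined by $t$ and $\Pi_{t-1}$. Under the strategy of Theorem 2, Bayes' rule gives, almost surely,
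$$\Xi_t=\varphi(\Xi_{t-1},Y_t,Z_t),\qquad \Pi_t\ \propto\ \sum_{\xi,s,y}\Pi_{t-1}(\{\xi\})\,w(s,y,Z_t\mid\xi)\,\delta_{\varphi(\xi,y,Z_t)},$$
where $\delta$ denotes a point mass and the sum runs over the finitely many terms of positive weight. Hence the nodes can store beliefs in place of histories.

## III. Conclusion

For finite alphabets and a finite horizon, the structure theorem of [1] follows from the chain (7). Nested feedback lets each node know the continuations chosen by the less informed nodes, so the three choices can be optimized one after another. The beliefs $\Xi_{t-1}$ and $\Pi_{t-1}$ supply the two averages taken between these minimizations. Because the sweep runs forward, every belief is fixed before it is used, and the proof never needs to know how beliefs evolve.

## References

[1] A. Mahajan, "Optimal sequential transmission over broadcast channel with nested feedback," arXiv preprint, April 2010.

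[2] H. S. Witsenhausen, "On the structure of real-time source coders," *Bell Syst. Tech. J.*, vol. 58, pp. 1437–1451, 1979.

[3] J. C. Walrand and P. Varaiya, "Optimal causal coding–decoding problems," *IEEE Trans. Inf. Theory*, vol. 29, pp. 814–820, 1983.

[4] A. Nayyar, A. Mahajan, and D. Teneketzis, "Decentralized stochastic control with partial history sharing: A common information approach," *IEEE Trans. Autom. Control*, vol. 58, pp. 1644–1658, 2013.

[5] A. Dave, N. Venkatesh, and A. A. Malikopoulos, "Decentralized control of two agents with nested accessible information," arXiv:2109.11648, 2021.

[6] Y. Xie, J. Dibangoye, and O. Buffet, "Optimally solving two-agent decentralized POMDPs under one-sided information sharing," in *Proc. ICML*, PMLR 119, pp. 10473–10482, 2020.

[7] J. Peralez, A. Delage, O. Buffet, and J. S. Dibangoye, "Solving hierarchical information-sharing Dec-POMDPs: An extensive-form game approach," in *Proc. ICML*, PMLR 235, 2024; arXiv:2402.02954.

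[8] D. Blackwell, "Memoryless strategies in finite-stage dynamic programming," *Ann. Math. Statist.*, vol. 35, pp. 863–865, 1964.

[9] Y. Kaspi and N. Merhav, "Structure theorems for real-time variable-rate coding with and without side information," arXiv:1108.2881, 2011.

[10] E. A. Hansen, D. S. Bernstein, and S. Zilberstein, "Dynamic programming for partially observable stochastic games," in *Proc. AAAI*, pp. 709–715, 2004.

[11] F. A. Oliehoek, S. Whiteson, and M. T. J. Spaan, "Lossless clustering of histories in decentralized POMDPs," in *Proc. AAMAS*, pp. 577–584, 2009.

[12] R. D. Smallwood and E. J. Sondik, "The optimal control of partially observable Markov processes over a finite horizon," *Oper. Res.*, vol. 21, pp. 1071–1088, 1973.
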